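# The Exact Price of the Aggregation Glitch in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-triggered federated learning (TT-Fed) was designed in part to remove the *aggregation glitch*, in which nearly simultaneous uploads trigger separate aggregations. We ask whether the glitch harms every learning rule, or whether a better server could undo it. For equally fast users that restart immediately, we determine the best possible linear convergence rate over smooth strongly convex losses, for every condition number and every division of the data. The glitch always costs time, and the cost does not depend on how close together the uploads are. For ill-conditioned problems, training takes $\sqrt{1+(1-\sum_jp_j^3)/9}$ times longer, where $p_j$ are the data shares of the separately aggregated groups. For quadratic losses and equal shares, the factor is exactly $3/2$ with two groups and approaches $1+1/\sqrt3$ with many. For users of unequal speed, we find the sharp worst-case cost of never idling, which is $2/\sqrt3$ for ill-conditioned general losses and $2$ for quadratic losses. We also prove that moving users to a faster TT-Fed tier can slow down the best possible training.

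**Index Terms:** Federated learning, asynchronous aggregation, convergence analysis, oracle complexity.

## I. Introduction

In federated learning (FL), a server trains a model from updates that users compute on private data. Synchronous FL waits for all users before sending a new model [2]. Asynchronous FL answers each upload at once [3]. Zhou *et al.* [1] observed that the second policy turns a burst of uploads into a burst of aggregations. They named this the aggregation glitch and argued, with support from simulations, that it is harmful on non-IID data. Their remedy, TT-Fed, aggregates on a clock and lets tier $m$ upload at every $m$-th tick.

That evidence concerns particular averaging rules. A server could instead remember every gradient, reweight the users, and extrapolate to compensate for staleness. *How much does the glitch cost when the server does the best that can be done?* The answer is a factor between one and two, since discarding every second round restores synchrony. Bounds that hide constants therefore cannot settle the question.

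For a single loss with condition number $\kappa$ and gradient delay $\tau$, Arjevani *et al.* [4] proved a lower bound of order $\tau\sqrt\kappa$. DREAM [5] attains this order without idling, with convergence factor $1-c/((2\tau+1)\sqrt\kappa)$ for any $c<2/3$ and large $\kappa$. Delayed methods can also be synthesized numerically [6]. For heterogeneous workers, [7] gives order-optimal stochastic time complexities, and [8] gives primal-dual bounds in terms of averages of the update periods. These results do not determine the optimal constant for overlapping rounds on different losses.

Exact rates are known for sequential gradient calls. The quadratic case is classical [9]. The general case is settled by triple momentum [10], ITEM [11], and the lower bound of Drori and Taylor [12], and it was recently extended to composite losses [13]. To our knowledge, the rates below are the first exact ones for asynchronous users with different losses. Our contributions are:

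- We give the optimal rate under the glitch as the root of an explicit equation, with a matching algorithm and lower bound.
- We do the same for quadratic losses with equal shares, where the price is much larger.
- We prove that placing each user in the fastest tier it can sustain may be strictly worse than synchronous FL.
- We determine the largest possible gain from idling, and show that two-tier TT-Fed systems attain it in the limit.

The proofs borrow several ideas. The algorithm combines multiplier inequalities [10], [14] with the indefinite least-squares view of robust estimation [15]. The hard instances adapt the chain functions of [12] and the resisting oracle of [9]. Splitting a chain between users goes back to [16]. The main new step is an explicit choice of weights and hard instances for which the two bounds meet.

Section II sets up the model, and Section III computes the price of the glitch. Section IV treats tiers of different speeds. Section V evaluates the formulas, and Section VI concludes.

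## II. System Model

### A. Losses

The users minimize $F=\sum_up_uF_u$, where the data shares $p_u>0$ sum to one. In the class $\mathcal F$, each $F_u$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. In the subclass $\mathcal Q$, each $F_u$ is also quadratic. We seek dimension-free rates, so models lie in $\ell^2$. The algorithms work in every dimension.

### B. Calendars

**Definition 1 (Calendar).** A calendar gives each user an infinite sequence of disjoint *rounds* $[s_n,t_n)\subset[0,\infty)$, in increasing order and with $s_n\to\infty$. At time $s_n$ the user receives a point $z_n$. At time $t_n$ it uploads $F_u(z_n)$ and $\nabla F_u(z_n)$.

The calendar is known in advance. A *learning rule* chooses each point as an arbitrary deterministic function of the uploads received up to and including that time. Different users may receive different points.

**Definition 2 (Glitch Calendar).** All rounds last one time unit, and each user restarts as soon as it uploads. The users form $J$ groups whose first rounds start at distinct times in $[0,1)$. We write $p_0,\dots,p_{J-1}$ for the total shares of the groups.

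The case $J=1$ is synchronous FL. In the *TT-Fed calendar*, with one tick as the time unit, a user in tier $m$ has rounds $[(n-1)m,nm)$.

### C. Problem Formulation

Let $w_0$ be the initial model, $w^*$ the minimizer, and $w_T$ the output at time $T$. The minimax error and the optimal exponent of a calendar are

$$
\varepsilon(T)=\inf_{\text{rules}}\ \sup_{\text{losses}}\frac{\|w_T-w^*\|}{\|w_0-w^*\|},\qquad
\theta^*=\liminf_{T\to\infty}\frac{-\ln\varepsilon(T)}{T}.
$$

For synchronous FL, the exponents [9], [10], [12] are

$$
\theta_{\rm sync}=-\ln\Big(1-\frac1{\sqrt\kappa}\Big)\ \text{ on }\mathcal F,\qquad
\theta_{\rm sync}=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ \text{ on }\mathcal Q .
$$

Theorem 3(i) confirms that sending different points to different users does not improve them. The *price* of a glitch calendar is $\theta_{\rm sync}/\theta^*$. It is the factor by which training to high accuracy is prolonged.

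## III. Convergence Analysis

For $\theta>0$, define $\eta>0$ and $C(\theta)$ by

$$
\sum_{j=0}^{J-1}\operatorname{arsinh}(p_j\eta)=\theta,\qquad C(\theta)=\frac{\sinh\theta}{\eta}. \tag{1}
$$

For equal shares, $C(\theta)=\sinh\theta/(J\sinh(\theta/J))$.

**Theorem 1.** *On $\mathcal F$, the optimal exponent of a glitch calendar is the unique positive root of*

$$
\frac{1+2e^{\theta}C(\theta)}{4-e^{-2\theta}}=\frac{\kappa}{\kappa-1}. \tag{2}
$$

**Theorem 2.** *On $\mathcal Q$, the optimal exponent of a glitch calendar with $J\ge2$ is at least the unique positive root of*

$$
\theta+\operatorname{arcosh}C(\theta)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{3}
$$

*It equals this root when the shares are equal.*

*Proof.* Both theorems are proved in Appendix A. ∎

**Corollary 1.** *Let $P_3=\sum_jp_j^3$.*

1. *On $\mathcal F$, merging two groups strictly lowers the price. As $\kappa\to\infty$, the price tends to $\sqrt{1+(1-P_3)/9}$.*
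2. *On $\mathcal Q$, the price is at most $1+\sqrt{(1-P_3)/3}+o(1)$ as $\kappa\to\infty$, with equality for equal shares. For two equal groups it is $3/2$ for every $\kappa$.*

*Proof.* Since $\operatorname{arsinh}$ is strictly subadditive, merging increases $\eta$ and decreases $C$ at fixed $\theta$. The left side of (2) is increasing in $\theta$ (Appendix A), so its root increases.

Expanding (1) gives $C=1+(1-P_3)\theta^2/6+O(\theta^4)$. The left side of (2) is then $1+(1+(1-P_3)/9)\theta^2+O(\theta^3)$, and $\operatorname{arcosh}C\sim\theta\sqrt{(1-P_3)/3}$. For two equal groups, $C=\cosh(\theta/2)$. ∎

**Remark 1.** Equation (2) involves neither the offsets between the groups nor their order. An arbitrarily short glitch costs as much as evenly staggered uploads. A clock that aligns the users by lengthening each round from $1$ to $\Delta T$ improves the exponent exactly when $\Delta T$ is below the price.

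**Remark 2.** The price is caused by heterogeneous data, as suggested in [1]. If all local losses have the same minimizer, the server attains $\theta_{\rm sync}$ by using one user alone.

## IV. Tier Assignment and Idling for TT-Fed

TT-Fed removes the glitch within a tier, but rounds of different tiers still overlap. This produces an anomaly reminiscent of those in multiprocessor scheduling [17], except that no learning rule can avoid it.

**Proposition 1.** *Suppose that all users are in tier $M\ge2$, and that users holding a share $p\in(0,1)$ are then moved to tier $M-1$. The optimal exponent strictly decreases if $M/(M-1)$ is below the price of the glitch with shares $p$ and $1-p$.*

*Proof.* The original exponent is $\theta_{\rm sync}/M$. The new calendar has period $M(M-1)$. Within a period, number the fast rounds $i=0,\dots,M-1$ and the slow rounds $i'=0,\dots,M-2$. Map them to the rounds $[i,i+1)$ and $[i'+\frac12,i'+\frac32)$ of a two-group glitch calendar.

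If fast round $i$ ends by the start of slow round $i'$, then $(i+1)(M-1)\le i'M$, so $i+1\le i'$. If slow round $i'$ ends by the start of fast round $i$, then $(i'+1)M\le i(M-1)$, so $i'+2\le i$. The map therefore preserves every precedence, and all images end by time $M$.

Hence the glitch calendar can simulate each period in $M$ time units. If its exponent is $\theta_g$, the new TT-Fed exponent is at most $\theta_g/(M-1)$. ∎

On $\mathcal Q$ with $p=1/2$, the anomaly occurs for every $\kappa$ and every $M\ge4$. On $\mathcal F$, it occurs for every $\kappa$ and $p$ once $M$ is large enough. For $p=1/2$ and large $\kappa$, it suffices that $M\ge26$.

We next allow arbitrary speeds and ask how much idling can gain. Define $c_0$, $\chi_0$ and $\chi_1$ as follows, so that $c_0(\vartheta)=1+\chi_0\vartheta^2+O(\vartheta^3)$.

| Class | $c_0(\vartheta)$ | $\chi_0$ | $\chi_1$ |
|---|---|---|---|
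| $\mathcal F$ | $e^{\vartheta}/(2-e^{-\vartheta})$ | $1$ | $4/3$ |
| $\mathcal Q$ | $\cosh^2(\vartheta/2)$ | $1/4$ | $1$ |

Given durations $\tau_u>0$, let $\theta_0,\theta_1>0$ solve

$$
\sum_up_uc_0(\theta_0\tau_u)=\frac{\kappa}{\kappa-1},\qquad
\chi_1\sum_up_u\sinh^2(\theta_1\tau_u)=\frac1{\kappa-1}. \tag{4}
$$

On $\mathcal Q$ we have $\theta_0/\theta_1=2$. On $\mathcal F$ we have $\theta_0/\theta_1\to2/\sqrt3$ as $\kappa\to\infty$.

**Theorem 3.** *The following hold for both classes.*

*(i) If every round of each user $u$ lasts at least $\tau_u$, then $\theta^*\le\theta_0$.*

*(ii) If each user $u$ runs back-to-back rounds of length $\tau_u$, with any offset, then $\theta^*\ge\theta_1$.*

*(iii) Consider TT-Fed with share $1/M$ in tier $M$ and the rest in tier $1$. As $\kappa\to\infty$ and then $M\to\infty$, the ratio $\theta_0/\theta^*$ tends to $2/\sqrt3$ on $\mathcal F$ and to $2$ on $\mathcal Q$. If tier $M$ instead pauses for $\lceil M^{3/4}\rceil$ ticks after each upload, the ratio tends to $1$. The inner limit may be read as either a lower or an upper limit.*

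*Proof.* The proof is in Appendix B. ∎

Thus a pause that occupies a vanishing fraction of the time can halve the optimal training time on quadratic losses. The pause lets the fast tier react to a slow upload before the next slow round begins.

## V. Numerical Results

The table evaluates the price from (2) and (3) for equal shares. The entries are worst-case values and do not come from training experiments.

| Class and groups | $\kappa=10$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|
| $\mathcal F$, $J=2$ | 1.07 | 1.05 | $\sqrt{13/12}\approx1.041$ |
| $\mathcal F$, $J\to\infty$ | 1.09 | 1.06 | $\sqrt{10}/3\approx1.054$ |
| $\mathcal Q$, $J=2$ | 1.50 | 1.50 | $3/2$ |
| $\mathcal Q$, $J\to\infty$ | 1.58 | 1.58 | $1+1/\sqrt3\approx1.577$ |

Two groups already incur most of the price. For large $\kappa$, synchronous training is twice as fast on $\mathcal Q$ as on $\mathcal F$. The glitch removes much of that advantage.

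## VI. Conclusion

No learning rule can undo the aggregation glitch. We computed its price exactly for general losses with arbitrary shares and for quadratic losses with equal shares. The same analysis showed that faster tiers can hurt and gave the sharp value of idling.

The results assume deterministic rules, a known calendar, reliable links, and one exact gradient per round. For quadratic losses with unequal shares, we proved only that the root of (3) is achievable.

## Appendix A: Proof of Theorems 1 and 2

Translate and rescale so that $w_0=0$ and $L-\mu=1$. Then $\kappa/(\kappa-1)=1+\mu$, and $f_u=F_u-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. We first prove two lemmas for arbitrary calendars, omitting the user index where possible.

### A. A learning rule

Give each user weights $0<A_0\le A_1\le\cdots$. For its $n$-th round, write

$$
A=A_{n-1},\quad B=A_n,\quad a=B-A,\quad G=\sqrt{AB},\quad \vartheta=\tfrac12\ln(B/A).
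$$

On $\mathcal F$, set $\omega=-e^{-\vartheta}/2$. On $\mathcal Q$, choose any $\omega\in(-1,1)$ for each round. Put

$$
\beta=\frac{\cosh\vartheta+\omega}{1-\omega^2},\qquad S=A+B+2G\omega=2G\beta(1-\omega^2).
$$

Note that $S=B$ on $\mathcal F$.

Fix a function $\lambda(t)>0$ common to all users. During a round, define

$$
\zeta=\ln(\lambda/G),\qquad c=\beta(\cosh\zeta-\omega),\qquad y^\circ=\beta(e^\zeta-\omega). \tag{5}
$$

We call $c$ the user's *cost*. For scalars $y=1+h$, expansion gives

$$
\begin{aligned}
q:=Ahy-\frac{(ay-Sh)^2}{4S}
&=\frac{G}{2\beta}\big[(y+\beta\omega)^2-\beta^2\big]\\
&=\lambda(y-c)+\frac{G}{2\beta}(y-y^\circ)^2 .
\end{aligned} \tag{6}
$$

For a user that is idle after $n$ rounds, put $q=A_nhy$ and $c=\cosh^2(\frac12\ln(\lambda/A_n))$. In both cases, $q\ge\lambda(y-c)$.

**Lemma 1.** *If $\sum_up_uc_u(t)\le1+\mu-\gamma$ for some $\gamma>0$ and all large $t$, then $\varepsilon(T)^2=O(1/\lambda(T))$.*

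*Proof.* Replace $A_0$ by $0$, and use $a=S=A_1$ in each user's first round. This changes nothing at large times.

*Step 1: an inequality for each user.* Put

$$
x=w^*,\quad h=-\nabla f(x),\quad y=x+h,\quad g_n=\nabla f(z_n),\quad \pi_n=z_n-g_n .
$$

We construct a lower triangular array $K$, whose $n$-th row has diagonal entry $S$ and sum $a$, such that for all $N$,

$$
\sum_{n\le N}R_n\ge0,\qquad R_n:=\sum_{i\le n}K_{ni}\langle g_n+h,\pi_i-y\rangle . \tag{7}
$$

On $\mathcal F$, take $K_{nn}=A_n$, $K_{n,n-1}=-A_{n-1}$, and all other entries zero. Convex $1$-smooth functions satisfy [18, Thm. 2.1.5]

$$
f(z_j)\ge f(z_i)+\langle g_i,z_j-z_i\rangle+\tfrac12\|g_j-g_i\|^2 .
$$

Include the index $*$, with $z_*=x$, $g_*=-h$ and $\pi_*=y$. Let $\psi_i=f(z_i)-\frac12\|g_i\|^2+\langle h,\pi_i\rangle$, shifted by a constant so that $\psi_*=0$. The inequality becomes $\psi_j\ge\psi_i+\langle g_i+h,\pi_j-\pi_i\rangle$. It follows that $\psi_n\ge0$ and

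$$
R_n\ge a\psi_n+A_{n-1}(\psi_n-\psi_{n-1}).
$$

Summing gives $\sum_{n\le N}R_n\ge A_N\psi_N\ge0$.

On $\mathcal Q$, let $H$ be the Hessian of $f$. The matrix

$$
\Gamma_{ni}=\langle g_n+h,\pi_i-y\rangle=\langle z_n-x,H(I-H)(z_i-x)\rangle
$$

is symmetric and positive semidefinite. Choose unit vectors $o_n$ with $\langle o_n,o_{n-1}\rangle=-\omega$, using the $\omega$ of round $n$. Put $e_n=\sqrt{A_n}\,o_n-\sqrt{A_{n-1}}\,o_{n-1}$, and take $K_{nn}=\|e_n\|^2=S$ and $K_{ni}=2\langle e_n,e_i\rangle$ for $i<n$. The row sum is $a$ because $\|e_1+\dots+e_n\|^2=A_n$. The sum in (7) equals $\sum_{n,i\le N}\langle e_n,e_i\rangle\Gamma_{ni}\ge0$.

In both cases, set $v_n=Sz_n+\sum_{i<n}K_{ni}\pi_i$ and $\xi_n=ay-Sh$. Then

$$
R_n=\langle g_n+h,v_n-\xi_n\rangle-S\|g_n+h\|^2\le\frac{\|v_n-\xi_n\|^2}{4S}. \tag{8}
$$

This relation is algebraic and holds for arbitrary vectors $h$ and $y$.

*Step 2: a potential known to the server.* Now treat $\mathbf h=(h_u)_u$ as a variable, with $x=\mu^{-1}\sum_up_uh_u$ and $y_u=x+h_u$. At time $t$, define

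$$
W_t(\mathbf h)=\Lambda\|x\|^2-\sum_{\text{completed }(u,n)}p_uR_{u,n}-\sum_{\text{running }(u,n)}p_u\frac{\|v_{u,n}-\xi_{u,n}\|^2}{4S_{u,n}} .
$$

Its homogeneous quadratic part applies the same scalar form to each coordinate. At $x=1$, that form equals $\Lambda+\sum_up_uq_u$. Since $\sum_up_uy_u=1+\mu$ there, the form is at least $\gamma\lambda(t)$ for large $t$.

Only finitely many forms occur at earlier times. In each of them, every $q_u$ is either constant or a parabola with positive leading coefficient. We can therefore fix $\Lambda>0$ so that all the forms are nonnegative at $x=1$. By homogeneity and continuity, the quadratic part of $W_t$ is always positive semidefinite, and it dominates $\gamma\lambda(t)\|x\|^2$ for large $t$.

*Step 3: the rule.* At each event time, the server does the following.

1. It records the uploads, obtaining a potential $W^-$.
2. It computes a minimizer $\hat{\mathbf h}$ of $W^-$.
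3. For each starting round, it chooses $z_n$ so that $v_n=\xi_n(\hat{\mathbf h})$.

We show by induction that $W_t\ge0$ everywhere. This holds initially. By (8), recording an upload can only increase the potential, so $W^-\ge0$. Its minimum is attained because its quadratic part is given by a finite matrix. After the new rounds start, $W_t(\hat{\mathbf h}+\mathbf e)$ equals $W^-(\hat{\mathbf h})$ plus the quadratic part of $W_t$ at $\mathbf e$. Both terms are nonnegative.

At time $T$, output the value of $x$ at a minimizer of $W_T$. For the true $\mathbf h$ and large $T$, (7) gives

$$
\gamma\lambda(T)\|w_T-w^*\|^2\le W_T(\mathbf h)\le\Lambda\|w^*\|^2 .\qquad∎
$$

### B. A lower bound

Fix $T$ and a measure $\nu$ on $[0,\infty)$, and work in $L^2(\nu)$. Call $f$ *causal* for a user if, for each of its rounds $[s,t)$ with $t\le T$, the gradient $\nabla f(z)$ is supported in $[0,t)$ whenever $z$ is supported in $[0,s)$.

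**Lemma 2.** *(a) Suppose that the $f_u$ are causal, convex and $1$-smooth, and that $\sum_up_u\nabla f_u(x)+\mu x=0$ with $x\neq0$. Then $\varepsilon(T)\ge\|x\mathbf 1_{[T,\infty)}\|/\|x\|$ on $\mathcal F$. The same holds on $\mathcal Q$ if the $f_u$ are quadratic.*

*(b) Let $\nu$ be finite, let $h_u\in L^2(\nu)$ satisfy $\sum_up_uh_u=\mu$, and put $y_u=1+h_u$. Suppose that each round of each user supports a function $\alpha_n$ with $\Delta_n:=\langle\alpha_n,\alpha_n-h\rangle\ge0$ and*

$$
\langle\alpha_n,y\rangle\ \ge\ \int_{[s_n,\infty)}hy\,d\nu+\sum_{i\ge n}\Delta_i . \tag{9}
$$

*Then $\varepsilon(T)^2\ge\nu[T,\infty)/\nu[0,\infty)$ on $\mathcal F$. The same holds on $\mathcal Q$ if every $\Delta_n$ is zero and (9) is always an equality.*

*Proof.* (a) Cut $[0,T)$ at all event times, and add $[T,\infty)$ as a last piece. We build an isometry $V:L^2(\nu)\to\ell^2$ while the rule runs. Define $V$ on each piece just after the rule has issued its points at the left endpoint of that piece, counting $w_T$ as issued at time $T$. Choose the range orthogonal to all points issued so far and to the earlier ranges, leaving infinite codimension.

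Set $F_u(w)=f_u(V^*w)+\frac\mu2\|w\|^2$. For a point $z$ issued at time $s$, the function $V^*z$ is already determined and is supported in $[0,s)$. By causality, the upload at time $t$ involves only the part of $V$ fixed before $t$. The construction is therefore consistent. Finally, $w^*=Vx$, and $w_T$ is orthogonal to the range of the last piece.

(b) We construct a causal $f$ with $\nabla f(1)=-h$ for each user, and apply (a) with $x=1$. Suppose that the user completes $N$ rounds by time $T$. Put

$$
g_n=-h\mathbf 1_{[0,s_n)}-\alpha_n\ \ (n\le N),\qquad g_{N+1}=-h,\qquad
\ell_n(\pi)=\langle g_n,\pi\rangle-\sum_{i<n}\Delta_i .
$$

For $j>n$, the difference $g_j-g_n$ vanishes before $s_n$ and equals $\alpha_n-h$ on $[s_n,t_n)$.

On $\mathcal F$, let $\phi=\max_{n\le N+1}\ell_n$ and $f(z)=\min_\pi\{\phi(\pi)+\frac12\|z-\pi\|^2\}$. This function is convex and $1$-smooth, and $\nabla f(z)=g$ if and only if $g\in\partial\phi(z-g)$. By (9), $\ell_{N+1}$ is maximal at $y$. Hence $\nabla f(1)=-h$.

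To check causality, let $z$ be supported in $[0,s_n)$. Let $g$ be the gradient at $z$ of the function built in the same way from $\ell_1,\dots,\ell_n$ only. It is a convex combination $\sum_{i\le n}b_ig_i$, so it is supported in $[0,t_n)$. The point $\pi=z-g$ equals $b_n\alpha_n$ on $[s_n,\infty)$. For $j>n$, therefore,

$$
\ell_j(\pi)-\ell_n(\pi)=b_n\Delta_n-\sum_{n\le i<j}\Delta_i\le0 .
$$

Thus $g\in\partial\phi(\pi)$, and $\nabla f(z)=g$.

On $\mathcal Q$, put $k_n=g_{n+1}-g_n$. For $i\le n$ we have $\langle g_i,k_n\rangle=0$, by disjoint supports if $i<n$ and by $\Delta_n=0$ if $i=n$. So $g_1,k_1,\dots,k_N$ are mutually orthogonal. Equality in (9) gives $k_n\perp y$.

Let $H$ be the orthogonal projection onto the span of the $k_n$, and let $f(z)=\langle g_1,z\rangle+\frac12\|Hz\|^2$. Then $\nabla f(1)=g_1+H(y+g_{N+1})=g_{N+1}=-h$. If $z$ is supported in $[0,s_n)$, then $Hz$ lies in the span of $k_1,\dots,k_{n-1}$. This proves causality. ∎

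### C. Achievability on the glitch calendar

In both lemmas we treat all users of a group identically. Put $\delta_j=\operatorname{arsinh}(p_j\eta)$, so that $\sum_j\delta_j=\theta$.

We first check that the roots are unique. We have $C(0+)=1$, and subadditivity of $\tanh$ gives

$$
(\ln C)'=\coth\theta-\frac1{\sum_j\tanh\delta_j}\ge0,
$$

with strict inequality for $J\ge2$. The left side of (2) equals

$$
\frac{e^\theta}{2-e^{-\theta}}+\frac{2e^\theta}{4-e^{-2\theta}}\,(C-1),
$$

and both fractions increase with $\theta$. So the left sides of (2) and (3) increase strictly to infinity, from $1$ and $0$ respectively.

List the starting times as $T_0<T_1<\cdots$. Round $j$ is $[T_j,T_{j+J})$ and belongs to group $j\bmod J$. Extend $p_j$ and $\delta_j$ periodically to all integers. Define

$$
\lambda_0=1,\qquad \lambda_k=e^{2\delta_k}\lambda_{k-1},\qquad A^{(j)}=\sqrt{\lambda_{j-1}\lambda_j}.
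$$

Take $\lambda(t)=\lambda_k$ on $[T_k,T_{k+1})$. Give round $j$ the weights $A=A^{(j)}$ and $B=A^{(j+J)}=e^{2\theta}A$, so that $\vartheta=\theta$. Write $\zeta_{jk}$ for its value of $\zeta$ at $T_k$, where $j\le k<j+J$. Then $|\zeta_{jk}|\le\theta$.

Because $\sinh\delta_j=p_j\eta$,

$$
\lambda_j-\lambda_{j-1}=2\eta p_jA^{(j)},\qquad \lambda_{j-1}^{-1}-\lambda_j^{-1}=2\eta p_j/A^{(j)} .
$$

Both identities telescope over the running rounds $k-J<j\le k$, giving

$$
\sum_jp_je^{\zeta_{jk}}=\sum_jp_je^{-\zeta_{jk}}=C(\theta).
$$

With a common $\omega$, it follows that

$$
\sum_jp_jc_j=\sum_jp_jy_j^\circ=\beta(C-\omega). \tag{10}
$$

On $\mathcal F$, this is the left side of (2).

On $\mathcal Q$, write $C=\cosh\sigma$ with $\sigma>0$, and put $\rho=(1+\omega)/(1-\omega)$. Then

$$
\beta(C-\omega)=\cosh^2\frac{\theta+\sigma}2+\Big(\sqrt\rho\,\cosh\frac\theta2\sinh\frac\sigma2-\frac1{\sqrt\rho}\sinh\frac\theta2\cosh\frac\sigma2\Big)^2 . \tag{11}
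$$

Choose the $\omega\in(-1,1)$ that makes the last square vanish. The resulting value equals $1+\mu$ exactly when (3) holds.

For any $\theta$ below the relevant root, the total cost is a constant less than $1+\mu$. Since $\lambda(T)$ has order $e^{2\theta T}$, Lemma 1 gives $\theta^*\ge\theta$.

### D. The matching lower bound

Now let $\theta$ be the root, and put $r=e^{-2\theta}$. Let $\nu$ have an atom at each $T_k$, of mass

$$
\nu_k=Z_k-Z_{k+1}>0,\qquad Z_k=\frac1{\lambda_{k-1}+\lambda_k}.
$$

Set $y=y^\circ$ on every round. Before a group's first round, use the same formula with the corresponding negative round index. By (10), $\sum_jp_jh_j=\mu$ at every atom.

The definitions give

$$
\big((A^{(k)})^2+\lambda_k^2\big)Z_k=\lambda_k=\big((A^{(k+1)})^2+\lambda_k^2\big)Z_{k+1}.
$$

Hence $\lambda_k^2\nu_k=(A^{(k+1)})^2Z_{k+1}-(A^{(k)})^2Z_k$. Summing over the atoms of round $j$,

$$
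\sum_k\nu_k\lambda_k^2=(e^{2\theta}-1)A^2Z_j=G^2\sum_k\nu_k .
$$

Equivalently,

$$
\sum_k\nu_k\lambda_k\sinh\zeta_{jk}=0. \tag{12}
$$

On this round, take $\alpha=(Sh+ay)/(2S)$. Pointwise,

$$
Bhy+S\alpha(\alpha-h)-a\alpha y=q=\lambda\beta\sinh\zeta,
$$

where the second equality is (6) at $y=y^\circ$. Integrating and using (12) gives

$$
a\langle\alpha,y\rangle=B\int_{\rm round}hy\,d\nu+S\Delta . \tag{13}
$$

From one round of a group to its next, $h$, $y$ and $\alpha$ repeat while $\nu$ is multiplied by $r$. Also $a/B=1-r$. Summing a geometric series shows that (13) gives equality in (9) whenever $S=B$ or $\Delta=0$.

*The class $\mathcal F$.* Here $S=B$, so it remains to check that $\Delta\ge0$. We have $y=(1+2e^{\theta+\zeta})/(4-r)$ with $|\zeta|\le\theta$. Therefore

$$
\frac1{2-r}\le\frac3{4-r}\le y\le\frac{1+2/r}{4-r}\le\frac1r .
$$

This implies $|h|\le(1-r)y$, so $4\alpha(\alpha-h)=(1-r)^2y^2-h^2\ge0$.

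*The class $\mathcal Q$ with equal shares.* Here $\nu_k\lambda_k$ is constant and $\zeta_{jk}$ depends only on $k-j$. The average of $\cosh\zeta$ over a round is therefore $C$. As a function of $\omega$, the sum $\sum_k\nu_k\lambda_kc$ is a constant multiple of $\beta(C-\omega)$. By (11), its derivative vanishes at the chosen $\omega$.

Differentiate (6) in $\omega$ with $y$ held fixed, and then evaluate at $y=y^\circ$. Since $\partial S/\partial\omega=2G$ and $\partial q/\partial S=\alpha(\alpha-h)$, we obtain

$$
2G\,\alpha(\alpha-h)=-\lambda\,\partial c/\partial\omega .
$$

Integrating over the round gives $\Delta=0$.

Lemma 2(b) thus applies in both cases. Since $\nu[T,\infty)$ has order $e^{-2\theta T}$, we conclude that $\theta^*\le\theta$. ∎

## Appendix B: Proof of Theorem 3

We keep the normalization of Appendix A.

*Part (i).* On $\mathcal F$, take $d\nu=e^{-2\theta_0t}dt$. For a user with duration $\tau$, put $b=1-e^{-\theta_0\tau}$ and

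$$
h=\frac{b^2}{1-b^2},\qquad y=\frac1{1-b^2}=c_0(\theta_0\tau),\qquad \alpha_n=\frac b{1-b^2}\mathbf 1_{[s_n,s_n+\tau)} .
$$

Then $\sum_up_uh_u=\mu$ by (4), and $\Delta_n\ge0$. The right side of (9) is at most

$$
\frac{2b^2-b^3}{(1-b^2)^2}\,\nu[s_n,\infty).
$$

This equals $\langle\alpha_n,y\rangle$, because $\nu[s_n,s_n+\tau)=b(2-b)\,\nu[s_n,\infty)$. Lemma 2(b) gives $\theta^*\le\theta_0$.

On $\mathcal Q$, use Lebesgue measure and $x(t)=e^{-\theta_0t}$. Let $D$ be the isometry that delays a function by $\tau$. Take the quadratic $f$ with

$$
\nabla f(z)=\tfrac14(2I-D-D^*)z-\tfrac14e^{\theta_0\tau}x\mathbf 1_{[0,\tau)} .
$$

It is convex, $1$-smooth and causal, and $\nabla f(x)=-\sinh^2(\theta_0\tau/2)\,x$. By (4), Lemma 2(a) applies.

*Part (ii).* For $\theta<\theta_1$, take $\lambda(t)=e^{2\theta t}$. Give the round $[s,t)$ the weights $A=\lambda(s)$ and $B=\lambda(t)$, with $\omega=0$ on $\mathcal Q$. Since $|\zeta|\le\vartheta=\theta\tau$,

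$$
c\le\beta(\cosh\vartheta-\omega)=1+\frac{\sinh^2\vartheta}{1-\omega^2}\le1+\chi_1\sinh^2(\theta\tau).
$$

Lemma 1 gives $\theta^*\ge\theta$.

*Part (iii), without a pause.* Let $p=1/M$ with $M\ge3$. As $\kappa\to\infty$, (4) gives

$$
\theta_i\sim\sqrt{\frac{\mu}{\chi_i(M+1-1/M)}},\qquad i=0,1. \tag{14}
$$

By part (ii), it suffices to bound $\theta^*$ from above.

Fix a small $\vartheta>0$ and put $r=e^{-2\vartheta}$. For each $n\ge0$, give $\nu$ a *first* atom of mass $r^n$ at $nM$ and a *last* atom of mass $r^{n+1}$ at $(n+1)M-1$.

For the slow tier, take $A_n=r^{-n}$, with $\omega=0$ on $\mathcal Q$. Take $\lambda=A$ at the first atom and $\lambda=B$ at the last, and set $y=y^\circ$. The two atoms have $\zeta=-\vartheta$ and $\zeta=\vartheta$, and mass times $\lambda$ equals one at both. Hence (12) holds. Moreover, $\omega=0$ minimizes (11) when $\theta=\sigma=\vartheta$. The argument following (12) therefore verifies the conditions of Lemma 2(b) for this tier.

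For the fast tier, put

$$
d=\frac{p\beta\sinh\vartheta}{1-p},\qquad m=\frac{\sqrt{1-4d^2}-1}2 ,
$$

so that $m+m^2+d^2=0$. Set $h=m+d$ at first atoms and $h=m-d$ at last atoms. For $n\ge1$, the atoms at $nM-1$ and $nM$ have equal mass, so their contributions to $\int hy\,d\nu$ cancel. Take $\alpha=h$ on rounds that start at multiples of $M$, and $\alpha=0$ on all others. Then every $\Delta$ is zero and (9) is an equality.

At both kinds of atom, $\sum_up_uh_u$ equals

$$
\frac{p\sinh^2\vartheta}{1-\omega^2}+(1-p)m
=p\vartheta^2\Big(\chi_1-\frac{\beta_0^2}{M-1}\Big)+o(\vartheta^2),
$$

where $\beta_0=2/3$ on $\mathcal F$ and $\beta_0=1$ on $\mathcal Q$. The leading coefficient is positive. By continuity, for each small $\mu$ we can choose $\vartheta$ so that this expression equals $\mu$, with $\vartheta\to0$ as $\mu\to0$. Lemma 2(b) then gives

$$
\theta^*\le\frac\vartheta M\sim\sqrt{\frac{\mu}{M\big(\chi_1-\beta_0^2/(M-1)\big)}} .
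$$

Together with (14) and part (ii), this shows that $\theta_0/\theta^*\to\sqrt{\chi_1/\chi_0}$.

*Part (iii), with a pause.* Let $P=\lceil M^{3/4}\rceil$, and give the slow tier the weights $A_n=e^{2n\vartheta}$. During its $n$-th round, hold both $\lambda$ and the fast tier's weight at $e^{(2n-1)\vartheta}$. During the pause, multiply the fast weight by $e^{2\vartheta/P}$ at each tick, and let $\lambda$ be the fast tier's $G$.

Every running round then has $\zeta=0$. The idle slow tier has cost at most $\cosh^2(\vartheta/2)\le c_0(\vartheta)$. The total cost is thus at most

$$
p\,c_0(\vartheta)+(1-p)\,c_0(\vartheta/P).
$$

On $\mathcal Q$ this holds up to an error that vanishes as $\omega\to1$.

Lemma 1 gives $\theta^*\ge\vartheta/(M+P)$ whenever this bound is below $1+\mu$. As $\kappa\to\infty$, it follows that

$$
\theta^*\ge\frac{1-o(1)}{M+P}\sqrt{\frac{\mu}{\chi_0(1/M+1/P^2)}} .
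$$

By (14) and part (i), $\theta_0/\theta^*\to1$ as $M\to\infty$. ∎
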